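\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\QED}{\hfill\ensuremath{\square}}
\newcommand{\tb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hg}{\hat{\gamma}}
\newcommand{\hi}{\hat{i}}

\title{Pathwise Off-Policy Policy Gradients:\\ Convergence and Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the Generalized Off-Policy Policy Gradient Theorem of Zhang, Boehmer and Whiteson (2019). Its estimator is justified only in expectation, for a frozen policy, with exact critics, and for objectives that stop short of the alternative life objective. We remove all four restrictions with a \emph{pathwise} gradient theorem that allows emphatic traces of unbounded variance. It implies almost sure convergence of their algorithm, Geoff-PAC, with learned tabular critics, and of a variant that needs no value or density ratio critic. With replay, this variant finds an $\epsilon$-stationary point among $n$-dimensional policy parameters from $\tilde O(n\epsilon^{-\kappa/(\kappa-1)})$ transitions, where $\kappa\in(1,2]$ is a moment exponent of the traces. Lower bounds show that this exponent and our step size threshold are sharp. In particular, square-summable step sizes do not suffice.
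\end{abstract}

\section{Introduction}
Off-policy policy gradient methods improve a target policy $\pi$ with data from a behavior policy $\mu$. \citet{imani} obtained the exact gradient of the \emph{excursion objective}, which weights states by the stationary distribution of $\mu$. \citet{zhang19} introduced the \emph{counterfactual objective}, in which a parameter $\hg$ moves the weighting toward the stationary distribution of $\pi$. The endpoint $\hg=1$ is the \emph{alternative life objective}, which measures performance after deployment. Their Generalized Off-Policy Policy Gradient (GOPPG) Theorem comes with an emphatic estimator, on which the Geoff-PAC algorithm is built. The guarantee is that the expectation of this estimator tends to the gradient, provided that $\hg<1$, the policy never changes, and the value function and density ratio are known. They left the convergence of Geoff-PAC open.

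The difficulty is that emphatic traces are heavy-tailed, and a large trace causes a large policy update. The policy thus changes quickly at exactly the times when the trace matters most. Later analyses avoid this feedback by replacing the trace with a learned approximation \citep{zhang20}, by truncating it \citep{zhang22}, or by assuming that the gradient estimator is bounded \citep{lyu}. The first two routes introduce bias, and the assumption in the third already fails with two states.

We make three contributions. First, we prove a gradient theorem that covers the alternative life objective exactly, and we control its estimators along the sample path of any adapted sequence of policies and critics (Theorems~\ref{thm:grad} and~\ref{thm:path}). Second, we prove that Geoff-PAC and a critic-free variant converge with untruncated traces, and we show that the step size threshold and rate exponent for Geoff-PAC cannot be improved (Theorems~\ref{thm:conv} and~\ref{thm:step}). Third, we determine the optimal sample complexity exponent for finding a stationary point, among bounds that do not grow with the number of states (Theorems~\ref{thm:replay} and~\ref{thm:lower}). For discounts at most $\gamma<1$ and importance ratios at most $\bar\rho$, the exponent of $1/\epsilon$ is
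\begin{align}\label{eq:exponent}
\max\Big\{2,\ \frac{\log\bar\rho}{\log(1/\gamma)}\Big\}.
\end{align}
The best previous bound that we know for the counterfactual objective has exponent $3$ and relies on the boundedness assumption above \citep{lyu}.

\section{Background}
Bold letters denote matrices and vectors indexed by states, and $|\cdot|$ is the Euclidean norm. The MDP has finite state and action spaces $\mathcal S,\mathcal A$, rewards in $[-1,1]$, a discount function $\gamma(s,a,s')\in[0,1]$, and an interest function $\hi:\mathcal S\to[0,1]$. Following $\mu$ produces transitions $O_t\doteq(S_t,A_t,R_{t+1},S_{t+1})$, and $\mathcal F_t$ is the history up to and including $S_t$. The behavior chain $\tb P_\mu$ is ergodic, with stationary distribution $\tb d_\mu$. We write $\tb D_\mu\doteq\mathrm{diag}(\tb d_\mu)$ and $\tau\doteq\|\sum_{k\ge0}(\tb P_\mu^k-\tb 1\tb d_\mu^\top)\|_\infty$.

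The target policy $\pi=\pi_\theta$ is differentiable in $\theta\in\R^n$ and uses only actions that $\mu$ can take. It has transition matrix $\tb P_\pi$, expected reward $r_\pi$ and value function $v_\pi$. Gradients are in $\theta$ unless indicated. With $\rho_\theta\doteq\pi_\theta/\mu$, we have $\nabla\rho=\rho\nabla\log\pi$. We assume that $\rho_\theta$ and $\nabla\rho_\theta$ are bounded and Lipschitz on a set $\Theta\subseteq\R^n$ of parameters under consideration.

For a generic behavior transition $O=(S,A,R,S')$, we write $\E_s$ when $S=s$ and $\E_\mu$ when $S\sim d_\mu$. Inside these expectations, ratios and discounts are evaluated on $O$. For any discount function $\omega$, define the matrix $\tb P_{\pi,\omega}$ by $(\tb P_{\pi,\omega}h)(s)\doteq\E_s[\omega\rho\,h(S')]$.

\textbf{Counterfactual objective:} For a constant $\hg<1$, \citet{gelada} define $\tb d_{\hg}^\top\doteq(1-\hg)\tb d_\mu^\top(\tb I-\hg\tb P_\pi)^{-1}$. The objective of \citet{zhang19} is $J_{\hg}\doteq\sum_sd_{\hg}(s)\hi(s)v_\pi(s)$. Replacing $d_{\hg}$ by the stationary distribution $d_\pi$ of $\tb P_\pi$ gives the alternative life objective $J_\pi$.

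\section{The State-Dependent Counterfactual Objective}\label{sec:obj}
The GOPPG Theorem excludes $\hg=1$ because $\tb I-\tb P_\pi$ is singular. We instead let $\hg:\mathcal S\to[0,1]$ be a function, not identically $1$, evaluated at the next state $S'$ of a transition. Define $c$ and $f$ by
\begin{align}\label{eq:cf}
c(s')=\E_\mu[\hg\rho\,c(S)+1-\hg\mid S'=s'],\qquad
f(s')=\E_\mu[\gamma\rho f(S)\mid S'=s']+\hi(s')c(s').
\end{align}
With $d_0(s)\doteq d_\mu(s)(1-\hg(s))$ and $\tb D_{\hi}\doteq\mathrm{diag}(\hi)$, this reads
\begin{align}\label{eq:cfmat}
\tb c^\top\tb D_\mu=\tb d_0^\top(\tb I-\tb P_{\pi,\hg})^{-1},\qquad
\tb f^\top\tb D_\mu=\tb c^\top\tb D_\mu\tb D_{\hi}(\tb I-\tb P_{\pi,\gamma})^{-1}.
\end{align}
Our objective is
\begin{align*}
J\doteq\frac{\E_\mu[c(S)\hi(S)v_\pi(S)]}{N},\qquad N\doteq\E_\mu[c(S)]\ \ge\ N_0\doteq\sum_sd_0(s)>0.
\end{align*}
For constant $\hg$, we have $d_\mu c=d_{\hg}$, so $N=1$ and $J=J_{\hg}$. Now fix a state $s_*$ and take the \emph{anchored} discount $\hg(s)=1\{s\ne s_*\}$. The equation for $y=d_\mu c$ becomes $y(s_*)=d_\mu(s_*)$ and $y(s')=\sum_sy(s)\tb P_\pi[s,s']$ for $s'\ne s_*$. Its solution is $y=d_\pi\,d_\mu(s_*)/d_\pi(s_*)$. Hence \emph{the anchored discount gives $J=J_\pi$ exactly}.

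Our last assumption makes the inverses in \eqref{eq:cfmat} exist uniformly. Consider the following condition on $\kappa\ge1$: there is $\lambda<1$ such that each $\omega\in\{\gamma,\hg\}$ has a weight $w:\mathcal S\to[1,\infty)$ with
\begin{align}\label{eq:adm}
\E_s[(\omega\rho_\theta)^\kappa w(S')]\le\lambda^\kappa w(s)\qquad\text{for all }s\in\mathcal S,\ \theta\in\Theta.
\end{align}
We assume \eqref{eq:adm} only for $\kappa=1$. It holds for a given $\omega$ in each of these cases.
\begin{enumerate}
\item $\max\omega<1$. Take $w\equiv1$.
\item $\Theta$ is a single point and $\tb I-\tb P_{\pi,\omega}$ is invertible. Take $\tb w=(\tb I-\tb P_{\pi,\omega})^{-1}\tb 1$. This covers the fixed policy setting of \citet{zhang19}, where $\tb P_\pi$ is ergodic, and any anchor in that setting.
\item $\tb I-\tb P_{\pi,\omega}$ is invertible for every deterministic policy. All the matrices $\tb P_{\pi,\omega}$ then contract one weighted maximum norm with a common modulus \citep[Proposition 2.2]{bt}. For the anchored discount, this case says that $s_*$ is reachable from every state under every deterministic policy.
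\end{enumerate}
Call $\kappa\in(1,2]$ \emph{admissible} if it satisfies \eqref{eq:adm}. An admissible $\kappa$ always exists, since $(\omega\rho)^\kappa\le\bar\rho^{\kappa-1}\omega\rho$ when $\rho\le\bar\rho$. If both discounts are at most a constant $\gamma<1$, then $\gamma^\kappa\bar\rho^{\kappa-1}<1$ suffices, that is,
\begin{align}\label{eq:explicit}
\frac{\kappa}{\kappa-1}>\frac{\log\bar\rho}{\log(1/\gamma)}.
\end{align}

\section{Pathwise Off-Policy Policy Gradient}
We first compute the gradient, then analyze two estimators of it under a changing policy.

\begin{theorem}\label{thm:grad}
With $\delta\doteq R+\gamma v_\pi(S')-v_\pi(S)$,
\begin{align}
N\nabla J&=\E_\mu\big[f(S)\,\delta\,\nabla\rho+(\hi(S)v_\pi(S)-J)\nabla c(S)\big]\label{eq:g1}\\
&=\E_\mu\big[R\,(\rho\nabla f(S)+f(S)\nabla\rho)-J\nabla c(S)\big].\label{eq:g2}
\end{align}
For constant $\hg$, the term $J\nabla c(S)$ has mean zero and may be dropped.
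\end{theorem}
\textit{Proof.} We have $N\nabla J=\nabla(NJ)-J\,\E_\mu[\nabla c(S)]$. Differentiating the Bellman equation and using $\E_s[\nabla\rho]=0$ gives $((\tb I-\tb P_{\pi,\gamma})\nabla v_\pi)(s)=\E_s[\delta\nabla\rho]$. By \eqref{eq:cfmat}, $\E_\mu[c\,\hi\,\nabla v_\pi]=\E_\mu[f\delta\nabla\rho]$, so the product rule for $NJ=\E_\mu[c\,\hi\,v_\pi]$ gives \eqref{eq:g1}. Equation \eqref{eq:cfmat} also gives $NJ=\E_\mu[f(S)\rho R]$, whose gradient yields \eqref{eq:g2}. For constant $\hg$, $\E_\mu[\nabla c(S)]=\nabla N=0$. \QED

For constant $\hg$, \eqref{eq:g1} is the GOPPG Theorem. Each of the two forms has an estimator. Below, $\rho_t$ and $\nabla\rho_t$ are evaluated at $(\theta_t,S_t,A_t)$, the discounts $\gamma_{t+1},\hg_{t+1}$ belong to $O_t$, and all traces start at zero.

\textbf{Geoff-PAC:} Given estimates $u_t=(V_t,C_t,\eta_t)$ of $u_\theta\doteq(v_\pi,c,J)$, put $\delta_t\doteq R_{t+1}+\gamma_{t+1}V_t(S_{t+1})-V_t(S_t)$ and
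\begin{gather*}
F_{t+1}\doteq\gamma_{t+1}\rho_tF_t+\hi(S_{t+1})C_t(S_{t+1}),\qquad
\dot W_{t+1}\doteq\hg_{t+1}\big(\rho_t\dot W_t+C_t(S_t)\nabla\rho_t\big),\\
Z_t\doteq F_t\delta_t\nabla\rho_t+\big(\hi(S_t)V_t(S_t)-\eta_t\big)\dot W_t.
\end{gather*}

\textbf{Critic-free:} Given only a scalar estimate $u_t=\eta_t$ of $u_\theta\doteq J$, put
\begin{gather*}
W_{t+1}\doteq\hg_{t+1}\rho_tW_t+1-\hg_{t+1},\qquad F_{t+1}\doteq\gamma_{t+1}\rho_tF_t+\hi(S_{t+1})W_{t+1},\\
\dot W_{t+1}\doteq\hg_{t+1}(\rho_t\dot W_t+W_t\nabla\rho_t),\qquad
\dot F_{t+1}\doteq\gamma_{t+1}(\rho_t\dot F_t+F_t\nabla\rho_t)+\hi(S_{t+1})\dot W_{t+1},\\
Z_t\doteq R_{t+1}(\rho_t\dot F_t+F_t\nabla\rho_t)-\eta_t\dot W_t.
\end{gather*}

When $\hg$ is constant, we set $\eta_t=0$ and delete this coordinate from $u_t$ and $u_\theta$. The first estimator is then that of Algorithm 1 of \citet{zhang19} in its unbiased setting $\lambda_1=\lambda_2=1$, with $F=F^{(1)}$ and $\dot W=\hg F^{(2)}$. Our convention is that each transition is processed with the parameters in force when it is observed. The second estimator needs only $O(n)$ memory.

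Let $\mathcal U$ be a cube, with coordinates in $[-\bar u,\bar u]$, that contains $u_\theta$ for all $\theta\in\Theta$. Write $x_t\doteq(\theta_t,u_t)$. Fix an admissible $\kappa$. The letter $K$ denotes finite constants that may change between occurrences and depend only on the problem, $\kappa$ and $\bar u$. A constant is \emph{size-free} if it depends only on $\kappa,\lambda,\max w,\tau,N_0,\bar u$ and the bounds and Lipschitz constants of $\rho$ and $\nabla\rho$. \emph{For the critic-free estimator, all constants in this section are size-free.} In particular, they do not involve $|\mathcal S|$, $|\mathcal A|$, $n$ or $\max c$.

Call a function \emph{regular} if it is bounded and Lipschitz in $x$, uniformly in its other arguments. For either estimator, the traces, in the order listed, form a vector $e_t$ with
\begin{align*}
e_{t+1}=G(x_t,O_t)e_t+b(x_t,O_t).
\end{align*}
Here $G$ and $b$ are regular, and $G$ is block lower triangular with diagonal blocks $\gamma\rho I$ or $\hg\rho I$. An \emph{output} is a process $X_t=B(x_t,O_t)e_t+z(x_t,O_t)$ with $B,z$ regular. For example, $Z_t$ is an output. Put $Y_t\doteq1+|e_t|$.

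\begin{lemma}\label{lem}
Let each $x_t\in\Theta\times\mathcal U$ be $\mathcal F_t$-measurable. Then $\sup_t\E[Y_t^\kappa]\le K$. Every output has a regular mean field $\bar X$ such that
\begin{gather}
X_t=\bar X(x_t)+\xi_{t+1}+U_t-U_{t+1}+\zeta_{t+1},\qquad \E[\xi_{t+1}\mid\mathcal F_t]=0,\label{eq:dec}\\
|\xi_{t+1}|+|U_t|\le KY_t,\qquad|\zeta_{t+1}|\le KY_t\min\{1,|x_{t+1}-x_t|\},\label{eq:bounds}
\end{gather}
where $\xi,U,\zeta$ are adapted. If, at a given $x$, a function $\bar e$ satisfies $\bar e(S')=\E_\mu[G\bar e(S)+b\mid S']$, then $\bar X(x)=\E_\mu[B\bar e(S)+z]$.
\end{lemma}
\textit{Proof.} The Poisson equation of the chain $(S_t,e_t)$ has a solution that is affine in $e_t$. See Appendix~\ref{app:lem}. \QED

\begin{theorem}[Pathwise Off-Policy Policy Gradient Theorem]\label{thm:path}
For either estimator and any adapted sequence $x_t\in\Theta\times\mathcal U$,
\begin{align*}
Z_t=N(\theta_t)\nabla J(\theta_t)+\underbrace{\varepsilon_t}_{\textup{critic error}}+\underbrace{\xi_{t+1}}_{\textup{martingale}}+\underbrace{U_t-U_{t+1}}_{\textup{telescoping}}+\underbrace{\zeta_{t+1}}_{\textup{stale traces}},
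\end{align*}
where $|\varepsilon_t|\le K|u_t-u_{\theta_t}|$, the bounds \eqref{eq:bounds} hold, and $\sup_t\E[Y_t^\kappa]\le K$.
\end{theorem}
\textit{Proof.} At $x=(\theta,u_\theta)$, equations \eqref{eq:cf} and their gradients show that we may take $\bar e=(f,\nabla c)$ for Geoff-PAC and $\bar e=(c,f,\nabla c,\nabla f)$ for the critic-free estimator. Lemma~\ref{lem} and Theorem~\ref{thm:grad} give $\bar Z(\theta,u_\theta)=N\nabla J$. Set $\varepsilon_t=\bar Z(\theta_t,u_t)-\bar Z(\theta_t,u_{\theta_t})$ and use that $\bar Z$ is Lipschitz. \QED

The minimum in \eqref{eq:bounds} is what controls the feedback between trace and policy. A step of size $\alpha Y_t$ contributes an error of order $\alpha Y_t\min\{1,\alpha Y_t\}\le(\alpha Y_t)^\kappa$, so no second moment is needed. For a frozen policy, we recover the limiting unbiasedness in Proposition 1 of \citet{zhang19} and add a rate.

\begin{proposition}\label{prop}
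If $x_t\equiv(\theta,u_\theta)$, then $\E[Z_t]\to N\nabla J$ and $\E\big|\frac1T\sum_{t<T}Z_t-N\nabla J\big|^\kappa\le KT^{1-\kappa}$. Moreover, for $\epsilon\le1$ and $T\ge K\epsilon^{-\kappa/(\kappa-1)}$, the critic-free traces yield an estimate $\hat g$, which does not use $u_\theta$, with $\Pr(|\hat g-\nabla J|\le\epsilon)\ge3/4$ from every initial state.
\end{proposition}
\textit{Proof.} See Appendix~\ref{app:prop}. \QED

We now take $\Theta=\R^n$ and learn all parameters from one trajectory:
\begin{align}\label{eq:alg}
\theta_{t+1}=\theta_t+\alpha_tZ_t,\qquad u_{t+1}=\Pi(u_t+\beta_tH_t).
\end{align}
Here $u_0\in\mathcal U$, the map $\Pi$ clips to $\mathcal U$, and $0<\alpha_t\le\beta_t\le1$ are deterministic and nonincreasing. Ratios, traces and actor updates are not clipped. Geoff-PAC uses tabular off-policy TD, the tabular ratio update of \citet{gelada}, and a running baseline:
\begin{gather*}
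H_t^V\doteq\rho_t\delta_t\tb 1_{S_t},\qquad
H_t^C\doteq\big(\hg_{t+1}\rho_tC_t(S_t)+1-\hg_{t+1}-C_t(S_{t+1})\big)\tb 1_{S_{t+1}},\\
H_t^\eta\doteq C_t(S_t)\big(\hi(S_t)V_t(S_t)-\eta_t\big),
\end{gather*}
where $\tb 1_s$ is the indicator vector of $s$. The critic-free algorithm uses $H_t\doteq\rho_tF_tR_{t+1}-\eta_tW_t$.

\begin{theorem}[Convergence]\label{thm:conv}
For either algorithm there is a constant $\ell\ge1$ with the following properties.

(a) If $\beta_t\ge\ell\alpha_t$ for all $t$, then $\sum_{t<T}\alpha_t\E|\nabla J(\theta_t)|^2\le K(1+\sum_{t<T}\beta_t^\kappa)$. In particular, $\beta_t=\ell\alpha_t=T^{-1/\kappa}$ gives $\frac1T\sum_{t<T}\E|\nabla J(\theta_t)|^2\le KT^{-(1-1/\kappa)}$.

(b) If $\beta_t\ge\ell\alpha_t$ for all large $t$, $\sum_t\alpha_t=\infty$ and $\sum_t\beta_t^\kappa<\infty$, then $\nabla J(\theta_t)\to0$ almost surely.
\end{theorem}
\textit{Proof.} We apply Lemma~\ref{lem} to the increments of a joint Lyapunov function for the actor and critics. See Appendix~\ref{app:conv}. \QED

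The schedule $\beta_t=1/(t+3)$, $\alpha_t=\beta_t/\log(t+3)$ satisfies (b) for every $\kappa$ and $\ell$, so neither needs to be known. If the trajectory can be stored, far fewer samples suffice.

\begin{theorem}[Sample complexity]\label{thm:replay}
Let $\epsilon,\nu\in(0,1/2]$. There is an algorithm that replays one behavior trajectory of length
\begin{align*}
K\epsilon^{-\kappa/(\kappa-1)}\big(n\log(n/\epsilon)+\log(1/\nu)\big)
\end{align*}
at most $K\epsilon^{-2}$ times and, with probability at least $1-\nu$, returns $\theta$ with $|\nabla J(\theta)|\le\epsilon$. The constant $K$ is size-free.
\end{theorem}
\textit{Proof.} We run gradient ascent on a lattice, with a majority vote over copies of $\hat g$. See Appendix~\ref{app:replay}. \QED

\section{Lower Bounds}
This section addresses two questions. 1) Can any algorithm improve the exponent in Theorem~\ref{thm:replay}? 2) Does Geoff-PAC really need more than square-summable step sizes?

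Both constructions have $\hi\equiv1$, $\theta\in\R$, and one special state, the \emph{dial}. Its actions are the four vectors $a=(a_1,a_2)\in\{\pm(1,0),\pm(0,1)\}$. There, $\mu$ is uniform and
\begin{align*}
\rho_\theta(a)=1+\sigma(a_1\cos\theta+a_2\sin\theta),\qquad0<\sigma\le1/2.
\end{align*}
The action has no effect on the next state or the discount. A dial of type $j\in\{1,2\}$ pays $\pm1$ with mean $ha_j$, where $0<h\le1/2$. Its expected reward under $\pi$ is $\frac{\sigma h}2\cos\theta$ for type 1 and $\frac{\sigma h}2\sin\theta$ for type 2. In all other states, rewards are zero and $\pi$ does not depend on $\theta$.

\subsection{Ladder MDP}
Placing the dial at the top of a ladder that $\mu$ rarely climbs gives the following.

\begin{theorem}\label{thm:lower}
Fix $\kappa_0>1$ and $\bar\rho>1$, and let $\gamma\equiv\bar\rho^{-(1-1/\kappa_0)}$. Let $\hg$ be either a constant in $[0,\gamma]$ or anchored. For each small $\epsilon$ there are two MDPs, differing only in their rewards, such that:

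(a) $\rho\le\bar\rho$, condition \eqref{eq:adm} holds for every $1\le\kappa<\kappa_0$, and the quantities that determine size-free constants do not depend on $\epsilon$;

(b) any algorithm that finds $\theta$ with $|\nabla J(\theta)|\le\epsilon$ with probability at least $2/3$ in both MDPs needs a trajectory of length $T\ge K^{-1}\epsilon^{-\max\{2,\,\kappa_0/(\kappa_0-1)\}}$, with $K$ independent of $\epsilon$. The same holds for estimating $\nabla J(0)$ to within $\epsilon$.
\end{theorem}
\textit{Proof.} See Appendix~\ref{app:lower}. \QED

Letting $\kappa_0\downarrow\kappa$ shows that the exponent $\kappa/(\kappa-1)$ in Proposition~\ref{prop} and Theorem~\ref{thm:replay} is optimal among size-free bounds, for every $\kappa\in(1,2]$ and for both $J_{\hg}$ and $J_\pi$. With \eqref{eq:explicit}, this identifies \eqref{eq:exponent} as the infimum of the achievable exponents.

\subsection{Two-state MDP}
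\begin{theorem}\label{thm:step}
For each $\kappa_0\in(1,2)$ there are a two-state MDP with $\hg\equiv0$, in which every $\kappa\in(1,\kappa_0)$ is admissible, and an initialization for which Geoff-PAC behaves as follows, whether its critics are learned or exact.

(a) If $\alpha_t=(t+1)^{-y}$ with $0<y\le1/\kappa_0$, then $\limsup_t|\nabla J(\theta_t)|>0$ almost surely.

(b) There is $\bar\alpha>0$ such that, for all large $T$ and every constant step size $\alpha\le\bar\alpha$, we have $\frac1T\sum_{t<T}\E|\nabla J(\theta_t)|^2\ge K^{-1}T^{-(1-1/\kappa_0)}$.
\end{theorem}
\textit{Proof.} See Appendix~\ref{app:step}. \QED

In this MDP, Theorem~\ref{thm:conv} gives convergence for $1/\kappa_0<y\le1$, using $\beta_t=(t+1)^{-y'}$ with $1/\kappa_0<y'<y$. The threshold is therefore exactly $1/\kappa_0$, which can lie anywhere in $(1/2,1)$. Part (b) shows that the rate exponent in Theorem~\ref{thm:conv}(a) is also sharp.

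\section{Related Work}
The objective, the Geoff-PAC traces, and \eqref{eq:g1} for constant $\hg$ are due to \citet{zhang19}, who build on \citet{sutton}, \citet{imani} and \citet{gelada}. \citet{graves} develop the excursion case further. The closest convergence result is that of \citet{lyu}, who add recursive momentum to Geoff-PAC and obtain $|\nabla J_{\hg}|\le\epsilon$ from $O(\epsilon^{-3})$ samples. They treat $Z_t$ as a bounded, Lipschitz, unbiased gradient oracle. Theorem~\ref{thm:replay} assumes no such oracle and gives $\tilde O(n\epsilon^{-2})$ when $\kappa=2$ is admissible, at the price of the factor $n$ and of storing the data. By Theorem~\ref{thm:lower}, no size-free $O(\epsilon^{-3})$ bound exists when $\gamma^3\bar\rho>1$.

\citet{maei} differentiates the followon trace for the excursion objective, and our $\dot F_t$ reduces to that derivative when $\hg=0$. That paper states a convergence theorem for square-summable step sizes, with a proof by reference to standard two-timescale results that does not examine the moments of the traces. \citet{zhang20} prove convergence for the excursion objective up to the bias of linear critics. Methods built on estimated density ratios \citep{liu19,kallus,xu} have guarantees that depend on the accuracy of those estimates or of other fitted functions. Our critic-free guarantees contain no approximation error.

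Unbounded traces have been analyzed for a fixed target policy by \citet{yu}, \citet{liu25} and \citet{mahadevan}. There the trace is an exogenous noise process, whereas here it depends on the iterates. Power-law tails of random linear recursions go back to \citet{kesten}. Adapting step sizes to noise of infinite variance is also classical \citep{krasulina}; see \citet{nguyen} for recent work. Slower-than-parametric minimax rates under poor overlap are known for off-policy \emph{evaluation} \citep{hu,mehrabi}, and Theorem~\ref{thm:lower} is in the same spirit.

Several of our tools are borrowed. Critic-free gradient traces, and resetting a trace at a recurrent state, come from on-policy methods \citep{baxter,marbach}. We also use the Poisson equation method \citep{bmp}, the row and column sum argument of \citet{sutton}, a joint Lyapunov function as in \citet{chen}, and the majority selection rule of \citet{hsu}.

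\section{Conclusions}
We extended the GOPPG Theorem to the alternative life objective and to changing policies, proved that Geoff-PAC converges, and identified sharp exponents for its step sizes and for the sample complexity of the problem. The guarantees concern stationary points. Exact convergence of Geoff-PAC is proved for clipped tabular critics, while the policy class is general in all results. For $J_\pi$ we need a uniformly reachable anchor, and the constants depend on $N_0=d_\mu(s_*)$. It remains open whether the factor $n$ in Theorem~\ref{thm:replay} is necessary, and whether its exponent can be attained without replay.

\appendix
\section{Assumptions and Proofs}

\subsection{Consequences of the Assumptions}\label{app:ass}
Call a function \emph{smooth} if it and its derivative are regular. Both properties are preserved by sums and products. They are also preserved by inversion when the inverse is bounded, because $M^{-1}-M'^{-1}=M^{-1}(M'-M)M'^{-1}$.

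By \eqref{eq:adm} and Jensen's inequality, $\tb P_{\pi,\omega}w^{1/\kappa}\le\lambda w^{1/\kappa}$. Hence
\begin{align*}
\|\tb P_{\pi,\omega}^k\|_\infty\le\lambda^k\max w,\qquad\|(\tb I-\tb P_{\pi,\omega})^{-1}\|_\infty\le\frac{\max w}{1-\lambda}.
\end{align*}
Since $\tb P_{\pi,\omega}$ is smooth in the norm $\|\cdot\|_\infty$, so is this inverse. By \eqref{eq:cfmat},
\begin{align*}
N=\tb d_0^\top(\tb I-\tb P_{\pi,\hg})^{-1}\tb 1,\qquad NJ=\tb d_0^\top(\tb I-\tb P_{\pi,\hg})^{-1}\tb D_{\hi}(\tb I-\tb P_{\pi,\gamma})^{-1}\tb r_\pi.
\end{align*}
As $\|\tb d_0\|_1\le1$ and $N\ge N_0$, both $N$ and $J$ are smooth with size-free constants. The functions $v_\pi$ and $c$ are smooth too, with constants that may depend on the MDP. In particular, the cube $\mathcal U$ exists.

\subsection{Proof of Lemma~\ref{lem}}\label{app:lem}
\textit{Moments.} Block $j$ of the trace obeys $e^j_{t+1}=\omega_{t+1}\rho_te^j_t+h_t$, where $\omega\in\{\gamma,\hg\}$ and $|h_t|\le K(1+\sum_{l<j}|e_t^l|)$. Let $w$ be the weight for $\omega$, and put $m_t\doteq(\E[w(S_t)|e^j_t|^\kappa])^{1/\kappa}$. Since $\theta_t$ and $e_t$ are $\mathcal F_t$-measurable, Minkowski's inequality and \eqref{eq:adm} give
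\begin{align*}
m_{t+1}\le\lambda m_t+K(\E|h_t|^\kappa)^{1/\kappa}.
\end{align*}
Induction over the at most four blocks yields $\sup_t\E[Y_t^\kappa]\le K$. We also have $Y_{t+1}\le KY_t$ surely.

\textit{Decomposition.} Fix $x$. We solve
\begin{align}\label{eq:L}
L_x(s)=\E_s[B+L_x(S')G]
\end{align}
for a matrix-valued function $L_x$. Column block $j$ of this equation is
\begin{align*}
L^j_x(s)=\E_s\Big[B^j+\sum_{l>j}L_x^l(S')G^{lj}\Big]+(\tb P_{\pi,\omega}L_x^j)(s).
\end{align*}
Starting from the last block and applying $(\tb I-\tb P_{\pi,\omega})^{-1}$ each time, we obtain a regular solution. Next define the regular functions
\begin{align*}
\phi_x(s)\doteq\E_s[z+L_x(S')b],\qquad\bar X(x)\doteq\E_\mu[\phi_x(S)],\qquad\psi_x\doteq\sum_{k\ge0}(\tb P_\mu^k-\tb 1\tb d_\mu^\top)\phi_x.
\end{align*}
Then $\psi_x-\tb P_\mu\psi_x=\phi_x-\bar X(x)$. With $U(x,s,e)\doteq L_x(s)e+\psi_x(s)$, equation \eqref{eq:L} gives
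\begin{align*}
\E[X_t+U(x_t,S_{t+1},e_{t+1})\mid\mathcal F_t]&=L_{x_t}(S_t)e_t+\phi_{x_t}(S_t)+(\tb P_\mu\psi_{x_t})(S_t)\\
&=U(x_t,S_t,e_t)+\bar X(x_t).
\end{align*}
So \eqref{eq:dec} holds with $U_t\doteq U(x_t,S_t,e_t)$ and
\begin{align*}
\xi_{t+1}\doteq X_t+U(x_t,S_{t+1},e_{t+1})-U_t-\bar X(x_t),\qquad
\zeta_{t+1}\doteq U_{t+1}-U(x_t,S_{t+1},e_{t+1}).
\end{align*}
The bounds \eqref{eq:bounds} follow because $L_x$ and $\psi_x$ are both bounded and Lipschitz, and $Y_{t+1}\le KY_t$.

\textit{Mean field.} For $\bar e$ as in the statement, \eqref{eq:L} gives
\begin{align*}
\E_\mu[L_x(S')\bar e(S')]=\E_\mu[L_x(S')(G\bar e(S)+b)]=\E_\mu[(L_x(S)-B)\bar e(S)]+\E_\mu[L_x(S')b].
\end{align*}
Since $S$ and $S'$ have the same law, $\E_\mu[B\bar e(S)]=\E_\mu[L_x(S')b]$, as required.

For the critic-free traces, $G$ and $b$ involve only $\rho$, $\nabla\rho$ and numbers in $[0,1]$. All the constants above are then size-free whenever those of $B$ and $z$ are. \QED

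\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}
For constant $x$, the vector $(\E[e_t1\{S_t=s\}])_s$ obeys a linear recursion. Its matrix is block triangular with stable diagonal blocks $\tb P_{\pi,\omega}^\top$, and its input converges by ergodicity. It therefore tends to the unique fixed point of the limiting recursion, which is $(d_\mu(s)\bar e(s))_s$. Thus $\E[Z_t]\to\bar Z(x)=N\nabla J$.

In any Euclidean space, the gradient of $|\cdot|^\kappa$ is $(\kappa-1)$-H\"older with an absolute constant. Hence $|y+y'|^\kappa\le|y|^\kappa+\kappa|y|^{\kappa-2}\langle y,y'\rangle+K|y'|^\kappa$, where the middle term is $0$ at $y=0$. Iterating gives $\E|\sum_{t<T}\xi_{t+1}|^\kappa\le K\sum_{t<T}\E|\xi_{t+1}|^\kappa$ for martingale differences. Since $\zeta\equiv0$ for constant $x$, every output satisfies
\begin{align}\label{eq:avg}
\E\Big|\frac1T\sum_{t<T}X_t-\bar X(x)\Big|^\kappa\le KT^{1-\kappa}.
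\end{align}

Finally, let $\hat N,\hat M,\hat N',\hat M'$ be the averages over $t<T$ of the outputs $W_t$, $\rho_tF_tR_{t+1}$, $\dot W_t$ and $R_{t+1}(\rho_t\dot F_t+F_t\nabla\rho_t)$. Their mean fields are $N$, $NJ$, $\nabla N$ and $\nabla(NJ)$. Set $\hat g\doteq\hat M'/\hat N-\hat M\hat N'/\hat N^2$, or $\hat g\doteq0$ if $\hat N=0$. If all four errors are at most $\epsilon'\le N_0/2$, then $|\hat g-\nabla J|\le K\epsilon'$. By \eqref{eq:avg} and Markov's inequality, this fails with probability at most $KT^{1-\kappa}/\epsilon'^\kappa$. Take $\epsilon'$ to be a small constant multiple of $\epsilon$. \QED

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
\textit{Step 1: weighted noise sums.} Both $Z_t$ and $H_t$ are outputs. So $p_t\doteq(\alpha_tZ_t,\beta_tH_t)$ satisfies $|x_{t+1}-x_t|\le|p_t|\le K\beta_tY_t$. For every output, \eqref{eq:bounds} then gives $|\zeta_{t+1}|\le K\beta_t^{\kappa-1}Y_t^\kappa$. Let $(a_t)$ be $(\alpha_t)$ or $(\beta_t)$. Summation by parts gives
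\begin{align}\label{eq:sum}
\sum_{t<T}a_t\big(X_t-\bar X(x_t)\big)=\sum_{t<T}a_t(\xi_{t+1}+\zeta_{t+1})+a_0U_0-a_{T-1}U_T-\sum_{t=1}^{T-1}(a_{t-1}-a_t)U_t.
\end{align}
The expectation of \eqref{eq:sum} has norm at most $K(1+\sum_{t<T}\beta_t^\kappa)$.

If $\sum_t\beta_t^\kappa<\infty$, then \eqref{eq:sum} converges almost surely. Indeed, the martingale part is bounded in $L^\kappa$ by the inequality in Appendix~\ref{app:prop}. The sum involving $\zeta$ and the last sum converge absolutely, since their absolute values have summable expectations. Finally, $a_{T-1}U_T\to0$ because $\sum_T\E|a_{T-1}U_T|^\kappa<\infty$.

\textit{Step 2: a diagonal metric for the critics.} Let $\Delta\doteq u-u_\theta$. We construct a smooth positive diagonal matrix $\Lambda_\theta$ with
\begin{align}\label{eq:metric}
\Delta^\top\Lambda_\theta\bar H(x)\le-K^{-1}|\Delta|^2\qquad\text{on }\R^n\times\mathcal U.
\end{align}
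If $u$ has no coordinates, there is nothing to prove. For the critic-free algorithm, $\bar H=NJ-\eta N=-N\Delta$, and $\Lambda=1$ works. For Geoff-PAC,
\begin{gather*}
\bar H^V=-\tb D_\mu(\tb I-\tb P_{\pi,\gamma})\Delta^V,\qquad\bar H^C=-(\tb I-\tb P_{\pi,\hg})^\top\tb D_\mu\Delta^C,\\
|\bar H^\eta+N\Delta^\eta|\le K(|\Delta^V|+|\Delta^C|).
\end{gather*}
Write either of the first two fields as $-\tb M\Delta$. The matrix $\tb M$ has nonpositive off-diagonal entries, and $\tb M^{-1}\ge\tb I$ entrywise. So $\tb y\doteq\tb M^{-1}\tb 1$ and $\tb y'\doteq\tb M^{-\top}\tb 1$ are smooth with entries at least $1$. The matrix $\tb Q\doteq\mathrm{diag}(\tb y')\tb M\,\mathrm{diag}(\tb y)$ has nonpositive off-diagonal entries, row sums $\tb y'$ and column sums $\tb y$. By diagonal dominance, $\tb Q+\tb Q^\top\succeq2\tb I$. With entrywise division,
\begin{align*}
\Delta^\top\mathrm{diag}(\tb y'/\tb y)\tb M\Delta=(\Delta/\tb y)^\top\tb Q(\Delta/\tb y)\ge K^{-1}|\Delta|^2.
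\end{align*}
Use the weights $\tb y'/\tb y$ for $V$ and for $C$, and a small enough constant weight for $\eta$. Young's inequality absorbs the cross term and gives \eqref{eq:metric}.

\textit{Step 3: descent.} Let $\Phi(x)\doteq-J(\theta)+\frac12\Delta^\top\Lambda_\theta\Delta$. It is smooth, and in particular bounded, on the unit neighborhood of $\R^n\times\mathcal U$. Clipping $u$ cannot increase $\Phi$, because $\Lambda_\theta$ is diagonal and $u_\theta\in\mathcal U$. Hence $\Phi(x_{t+1})-\Phi(x_t)-\langle\nabla_x\Phi(x_t),p_t\rangle$ is at most $K|p_t|^2$ when $|p_t|\le1$, by Taylor's theorem. When $|p_t|>1$, it is at most $K|p_t|$, by boundedness of $\Phi$ and $\nabla_x\Phi$. In both cases,
\begin{align}\label{eq:desc}
\Phi(x_{t+1})\le\Phi(x_t)+\alpha_t\langle\nabla_\theta\Phi(x_t),Z_t\rangle+\beta_t\langle\nabla_u\Phi(x_t),H_t\rangle+K\beta_t^\kappa Y_t^\kappa.
\end{align}
The two inner products are outputs, with mean fields $\langle\nabla_\theta\Phi,\bar Z\rangle$ and $\Delta^\top\Lambda_\theta\bar H$. We have $|\nabla_\theta\Phi+\nabla J|\le K|\Delta|$, and $|\bar Z-N\nabla J|\le K|\Delta|$ by Theorem~\ref{thm:path}. Young's inequality gives
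\begin{align*}
\langle\nabla_\theta\Phi,\bar Z\rangle\le-\tfrac12N_0|\nabla J|^2+K|\Delta|^2.
\end{align*}
For a large enough $\ell$ and $\beta_t\ge\ell\alpha_t$, the term $K\alpha_t|\Delta|^2$ is absorbed by $\beta_t$ times \eqref{eq:metric}. Summing \eqref{eq:desc}, we get
\begin{align}\label{eq:final}
\frac{N_0}2\sum_{t<T}\alpha_t|\nabla J(\theta_t)|^2\le K+K\sum_{t<T}\beta_t^\kappa Y_t^\kappa+\Sigma_T,
\end{align}
where $\Sigma_T$ is the sum of two expressions of the form \eqref{eq:sum}. Taking expectations proves (a).

\textit{Step 4: almost sure convergence.} Under the hypotheses of (b), \eqref{eq:final} holds up to an additive constant for the finitely many $t$ with $\beta_t<\ell\alpha_t$. By Step 1, $\sum_t\alpha_t|\nabla J(\theta_t)|^2<\infty$ almost surely. Step 1 for $X=Z$, together with the boundedness of $\bar Z$, also gives
\begin{align*}
|\theta_m-\theta_t|\le K\sum_{j=t}^{m-1}\alpha_j+o(1)\qquad\text{as }t\to\infty,\text{ uniformly in }m\ge t.
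\end{align*}
Suppose $|\nabla J(\theta_t)|>2\epsilon$ infinitely often. Since $\nabla J$ is Lipschitz, there is $h>0$ such that, for every large such $t$, we have $|\nabla J(\theta_m)|>\epsilon$ for all $m\ge t$ with $\sum_{j=t}^{m-1}\alpha_j\le h$. The step sizes at these $m$ sum to more than $h$. Every tail of the convergent series $\sum_t\alpha_t|\nabla J(\theta_t)|^2$ would then exceed $h\epsilon^2$, a contradiction. \QED

\subsection{Proof of Theorem~\ref{thm:replay}}\label{app:replay}
Split the trajectory into $k$ blocks of length $K\epsilon^{-\kappa/(\kappa-1)}$. For a given $\theta$, compute the estimate $\hat g$ of Proposition~\ref{prop} on each block, restarting the traces at zero. For suitable $K$, each estimate is within $\epsilon/30$ of $\nabla J(\theta)$ with probability at least $3/4$, conditionally on the earlier blocks. By the Azuma--Hoeffding inequality, more than half of them are this accurate, except with probability $e^{-k/8}$. On this event, some estimate lies within $\epsilon/15$ of more than half of the estimates. Let $\tilde g(\theta)$ be the first such estimate, or $0$ if there is none. Two majorities intersect, so on this event $|\tilde g(\theta)-\nabla J(\theta)|\le\epsilon/10$.

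Let $L\ge1$ be a Lipschitz constant of $\nabla J$. The algorithm starts at $0$ and moves on the lattice $\frac{\epsilon}{10L\sqrt n}\mathbb Z^n$. If $|\tilde g(\theta)|\le0.9\epsilon$, it returns $\theta$. Otherwise it moves to a lattice point nearest to $\theta+\tilde g(\theta)/L$.

Suppose $\tilde g$ is $\epsilon/10$-accurate at the current point, and write $g=\nabla J(\theta)$. If the algorithm stops, then $|g|\le\epsilon$. If it moves, then $|g|\ge0.8\epsilon$, and the move equals $(g+g')/L$ with $|g'|\le\epsilon/10+\epsilon/20$. The objective increases by at least
\begin{align*}
\frac{\langle g,g+g'\rangle}L-\frac{|g+g'|^2}{2L}=\frac{|g|^2-|g'|^2}{2L}\ge\frac{\epsilon^2}{4L}.
\end{align*}
Since $J$ and $\nabla J$ are bounded, a run with accurate estimates makes at most $K\epsilon^{-2}$ moves, each of length at most $K$. We cap the run at that number of moves. By induction, it suffices that $\tilde g$ be accurate at all lattice points in a fixed ball of radius $K\epsilon^{-2}$. There are at most $(K\sqrt n/\epsilon^3)^n$ such points. A union bound with $k=K(n\log(n/\epsilon)+\log(1/\nu))$ completes the proof. \QED

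\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For constant $\hg$, set $q=1$ and $g=\gamma$. For the anchored discount, set $q=g=\bar\rho^{1-\kappa_0}$ and $s_*=0$. In both cases,
\begin{align*}
p\doteq q/\bar\rho=g^{\kappa_0/(\kappa_0-1)}.
\end{align*}
The states are $0,\dots,k$ with $k\ge1$, and $S_0=0$. In a state $s<k$, the action \texttt{up} leads to $s+1$ with probability $q$ and otherwise to $0$. The action \texttt{quit} leads to $0$. The target policy always plays \texttt{up}, and $\mu$ plays it with probability $1/\bar\rho$. State $k$ is a dial with $\sigma=\min\{1/2,\bar\rho-1\}$. It leads to itself with probability $p$ and otherwise to $0$. The two MDPs use the two types of dial.

Under $\mu$, every state moves to $0$ with probability $1-p$. Hence $d_\mu(0)=1-p$, $\tau\le2/(1-p)$ and $\Pr(S_t=k)\le p^k$. Also, $N_0$ equals $1-\hg$ or $1-p$. For $1\le\kappa<\kappa_0$, condition \eqref{eq:adm} holds with $w\equiv1$: its left side is at most $\gamma^\kappa\bar\rho^{\kappa-1}<1$ for the constant discounts, and at most $q\bar\rho^{\kappa-1}<1$ for the anchored one. The bounds on $\rho$ and its derivatives do not depend on $k$ or $h$, and $|J|\le1/(1-\gamma)$. This proves (a).

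The state dynamics do not depend on $\theta$. The two objectives are therefore $J_1=\frac12m\sigma h\cos\theta$ and $J_2=\frac12m\sigma h\sin\theta$ for a common constant $m$. For constant $\hg$, we have $m\ge d_{\hg}(0)\gamma^k\ge(1-\hg)(1-p)\gamma^k$. For the anchored discount, $m\ge d_\pi(k)\ge(1-q)q^k$. So there is $K_0$, independent of $k$, $h$ and $\epsilon$, such that $hg^k\ge K_0\epsilon$ implies $\frac12m\sigma h\ge3\epsilon$. In that case $|J_1'|^2+|J_2'|^2\ge9\epsilon^2$ everywhere and $|J_1'(0)-J_2'(0)|\ge3\epsilon$. For either task, no answer is then correct in both MDPs. The two laws of the data must thus be at total variation distance at least $1/3$.

Only rewards at the dial distinguish the MDPs. Their means differ by $h\le1/2$, so each has Kullback--Leibler divergence at most $h^2/(1-h^2)\le2h^2$. The chain rule and Pinsker's inequality give $1/9\le Tp^kh^2$.

Choosing $k=1$ and $h=K_0\epsilon/g$ yields $T\ge K^{-1}\epsilon^{-2}$. This choice works for any $\gamma\in(0,1)$, whatever its relation to $\bar\rho$. Choosing $h=1/2$ and the largest $k$ with $g^k\ge2K_0\epsilon$ yields $p^k\le K\epsilon^{\kappa_0/(\kappa_0-1)}$, and so $T\ge K^{-1}\epsilon^{-\kappa_0/(\kappa_0-1)}$. \QED

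\subsection{Proof of Theorem~\ref{thm:step}}\label{app:step}
\textit{Construction.} Let $\varrho\doteq2^{1/(\kappa_0-1)}>2$ and $p\doteq\varrho^{-\kappa_0}=1/(2\varrho)<1/4$. In state \texttt{A}, the agent either stays or moves to state \texttt{D}, with discount $1$. It stays with probability $p$ under $\mu$ and $1/2$ under $\pi$, so staying has ratio $\varrho$. State \texttt{D} is a dial of type 1 with $\sigma=h=1/2$. It leads to \texttt{A} with discount $0$. Thus $J=\frac18\cos\theta$. For $1\le\kappa<\kappa_0$ we have $p\varrho^\kappa<1$, so \eqref{eq:adm} holds with $w(\texttt D)=1$ and $w(\texttt A)$ large.

Start from $S_0=\texttt D$, $\sin\theta_0=1$ and $C_0\equiv1$. Then $\theta_1=\theta_0$, and $C_t\equiv1$ and $\dot W_t=0$ for all $t$. About $V_t$ we use only that it is adapted and bounded by $\bar u$.

From time $1$, the trajectory splits into episodes. An episode has $j$ stays with probability $(1-p)p^j$, independently of the past, and then has length $j+2$. The parameter moves only at its last step, where
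\begin{align*}
F=1+\frac1{2(1-p)}\sum_{l=0}^j\varrho^l\in[\varrho^j/2,\,3\varrho^j].
\end{align*}
If the step size there is $\alpha'$, the move has length at most $K_0\alpha'\varrho^j$, where $K_0\doteq2(1+\bar u)$. Given the history on arrival at \texttt{D}, with probability at least $1/4$ the action is $\pm(0,1)$ and $|\delta|=|R-V(\texttt D)|\ge1$. The move then has length at least $\alpha'\varrho^j|\cos\theta|/4$.

\textit{Kicks.} For $\alpha\le1/K_0$, let $j(\alpha)$ be the largest $j$ with $K_0\alpha\varrho^j\le1$. An \emph{$\alpha$-kick} is an episode with $j(\alpha)$ stays whose last action and reward are as just described. Given the past, it has probability at least
\begin{align*}
\tfrac14(1-p)p^{j(\alpha)}\ge\tfrac14(1-p)(K_0\alpha)^{\kappa_0}\ge\tfrac14\alpha^{\kappa_0}.
\end{align*}
Suppose an $\alpha$-kick uses a step size $\alpha'\in[\alpha/2,\alpha]$ and moves $\theta$ to $\theta'$. We claim that
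\begin{align}\label{eq:kick}
\max\{|\sin\theta|,|\sin\theta'|\}\ge\epsilon_0\doteq\tfrac12\sin\frac1{16K_0\varrho}.
\end{align}
This is clear if $|\cos\theta|<1/2$. Otherwise $1/(16K_0\varrho)\le|\theta'-\theta|\le1$, and \eqref{eq:kick} follows from $|\sin(\theta'-\theta)|\le|\sin\theta|+|\sin\theta'|$.

\textit{Part (a).} Let $t_l$ be the starting time of episode $l$. Since $j(\alpha_t)=O(\log t)$, for large $l$ an $\alpha_{t_l}$-kick in episode $l$ uses a step size in $[\alpha_{t_l}/2,\alpha_{t_l}]$. By the strong law of large numbers, $t_l=O(l)$ almost surely, so $\sum_l\alpha_{t_l}^{\kappa_0}=\infty$. L\'evy's conditional Borel--Cantelli lemma gives infinitely many such kicks. By \eqref{eq:kick}, $\limsup_t|\nabla J(\theta_t)|\ge\epsilon_0/8$.

\textit{Part (b).} Put $\bar\alpha\doteq\epsilon_0/(8K_0)$ and $M\doteq\lfloor\bar\alpha/\alpha\rfloor\ge\bar\alpha/(2\alpha)$. Let $\vartheta_l$ be the parameter at the start of episode $l$, and call the episode \emph{bad} if $|\sin\vartheta_l|\ge\epsilon_0/2$. Since $\E[\varrho^j]\le2$, the total movement over $M$ episodes has conditional mean at most $2K_0\alpha M\le\epsilon_0/4$. By Markov's inequality, whenever $|\sin\vartheta_l|\ge\epsilon_0$, the episodes $l,\dots,l+M-1$ are all bad with conditional probability at least $1/2$.

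Let $\mathcal N$ count the bad episodes among the first $\lfloor T/4\rfloor$. If $\alpha\le T^{-1/\kappa_0}$, the initial condition gives $\E[\mathcal N]\ge\frac12\min\{M,\lfloor T/4\rfloor\}\ge K^{-1}T^{1/\kappa_0}$.

If $\alpha>T^{-1/\kappa_0}$ and $T$ is large, these episodes contain at least $K^{-1}T/M$ disjoint windows of $2M$ consecutive episodes. The first half of a window contains an $\alpha$-kick with probability at least $1-(1-\alpha^{\kappa_0}/4)^M\ge K^{-1}\alpha^{\kappa_0-1}$. By \eqref{eq:kick}, with at least this probability one of the first $M+1$ episodes of the window has $|\sin\vartheta_l|\ge\epsilon_0$. Applying the Markov bound at the first such $l$, the window contains at least $K^{-1}M\alpha^{\kappa_0-1}$ bad episodes in expectation. So again $\E[\mathcal N]\ge K^{-1}T\alpha^{\kappa_0-1}\ge K^{-1}T^{1/\kappa_0}$.

Episode lengths are i.i.d.\ with mean at most $7/3$ and finite variance. By Chebyshev's inequality, the first $\lfloor T/4\rfloor$ episodes all start before time $T$, except with probability $K/T$. Therefore
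\begin{align*}
\sum_{t<T}\E|\nabla J(\theta_t)|^2\ge(\epsilon_0/16)^2\big(\E[\mathcal N]-K\big)\ge K^{-1}T^{1/\kappa_0}
\end{align*}
for all large $T$. \QED

\end{document}
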